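# Domain Invariance in Bipartite Graphical Causal Models Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bipartite graphical causal models (BGCMs) describe systems of equations in which an intervention can reverse the causal ordering. Their do-calculus certifies that certain conditional distributions are unaffected by an intervention, but it misses others. We ask whether this graphical test can be made complete, and show that it cannot. No algorithm decides, from a bipartite graph and a set of hard interventions, whether a given conditional distribution is invariant in every model. This is so even when the system is acyclic both before and after the interventions. For real-analytic models the valid invariances are not recursively enumerable, so no sound proof system derives them all. For such acyclic systems, the difficulty requires both continuous variables and a change of causal ordering. If either is absent, a polynomial-time graphical criterion is sound and complete.

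## 1 Introduction

Much of the value of a causal model lies in telling us what stays the same when a mechanism is changed. For causal Bayesian networks this is a graph problem. One attaches an indicator to the changed mechanisms and checks a separation statement, using a criterion that is sound and complete even in the presence of deterministic relations (Geiger et al., 1990; Pearl, 2009).

Mooij (2026) extends this approach to *bipartite graphical causal models* (BGCMs), whose mechanisms are equations without a fixed dependent variable. Replacing one equation may force the others to be solved in the opposite direction. His do-calculus merges the two domains into one graph and applies $B$-separation. In his bathtub example, the merged graph has a single endogenous cluster when the ordering is reversed, and the test yields no nontrivial conclusion. Invariances nevertheless exist there (Example 7). This raises a question: *which invariances follow from the two bipartite graphs, and is there a criterion that finds all of them?*

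The answer turns on the *overlap* of the two domains, meaning the values of the conditioning variables that occur in both. Solving an equation in the opposite direction changes conditional probabilities by a Jacobian factor, and this factor is absent at atoms. A reversed equation can therefore break an invariance only where the overlap is continuous. But the overlap obeys the constraints of both domains at once, and whether these constraints leave room for a continuous variable can encode a word problem.

Our contributions are:

1. We give a polynomial-time criterion, *shielding*, for pairs of acyclic systems. It is sound and complete for discrete variables. It is also sound and complete for arbitrary variables when the two causal orderings are compatible.
2. We prove that without these restrictions, invariance under hard interventions is *undecidable*. This holds for the class of all BGCMs and for every subclass that contains certain polynomial models with Gaussian noise.
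3. We prove that for real-analytic models there is *no complete calculus*, even if derivations may be arbitrarily long.

## 2 Background

### 2.1 Systems of Equations in Two Domains

We use the framework of Mooij (2026), which builds on Simon (1953) and Blom et al. (2021). There is a finite set $V$ of variables, of which $U\subseteq V$ are exogenous. An equation $f$ is adjacent to a set $\mathrm{nb}(f)\subseteq V$ of variables.

**Definition 1 (Recursive pair, model).** A *recursive pair* consists of two finite sets of equations $F_A,F_B$ such that, for each domain $R\in\{A,B\}$, there is exactly one perfect matching between $F_R$ and $V\setminus U$. The variable matched to $f$ is its *output* $o_R(f)$. The other variables of $f$ are the *parents* of that output. Equations in $F_A\cap F_B$ are *shared*.

A *model* assigns a standard Borel space to each variable, independent distributions to the exogenous variables, and a measurable equation $\phi_f(X_{\mathrm{nb}(f)})=0$ to each $f\in F_A\cup F_B$. For each $R$ and each $f\in F_R$, the equation must have exactly one solution for $X_{o_R(f)}$ at every value of the parents.

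Uniqueness of the matching means that the parent relation is acyclic. The solvability requirement is Mooij's clusterwise unique solvability, imposed in each domain. The solution functions are Borel (Kechris, 1995, 14.12), so a model defines two distributions $\mathbb P_A$ and $\mathbb P_B$.

A *hard intervention* $\mathrm{do}(f:X_v=\xi)$ replaces $f$ by an equation whose only variable is $v$. We regard the value $\xi$ as part of the model.

**Example 2 (Bathtub).** The bathtub graph has exogenous inflow $I$, drain area $K$ and gravity $g$, and endogenous outflow $O$, pressure $P$ and depth $D$, with
$$\mathrm{nb}(f_1)=\{I,O\},\qquad \mathrm{nb}(f_2)=\{K,O,P\},\qquad \mathrm{nb}(f_3)=\{g,P,D\}.$$
Let $A$ be the observational domain, and let $B$ result from $\mathrm{do}(f_1:X_D=\xi)$. The causal ordering is $O,P,D$ in $A$ and $D,P,O$ in $B$. Both shared equations, $f_2$ and $f_3$, change their output.

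### 2.2 Domain Invariances

**Definition 3 (Invariance).** An *invariance statement* consists of a recursive pair and two sets $Y,C\subseteq V$, and is written $(Y\mid C)$. It *holds* in a model if a single Markov kernel is a version of both $\mathbb P_A(X_Y\mid X_C)$ and $\mathbb P_B(X_Y\mid X_C)$. It is *valid* in a class of models if it holds in every model of that class for the given pair.

This is the conclusion drawn by Mooij's do-calculus: given $X_C$, the variables $X_Y$ are independent of the domain indicator in the sense of Forré (2021).

Let $p_A,p_B$ be the densities of $\mathbb P_A(X_C)$ and $\mathbb P_B(X_C)$ with respect to their sum. The *overlap* $\mu$ is the measure with density $\min(p_A,p_B)$.

**Lemma 4 (Overlap).** Let $Q_R$ be a version of $\mathbb P_R(X_Y\mid X_C)$. Then $(Y\mid C)$ holds if and only if $Q_A=Q_B$ holds $\mu$-almost everywhere.

*Proof.* A common version agrees $\mu$-almost everywhere with each $Q_R$. Conversely, use $Q_A$ on $\{p_A>0\}$ and $Q_B$ elsewhere. ∎

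## 3 A Graphical Criterion

### 3.1 Shielding

A node is *anterior* to a set $Z\subseteq V$ in domain $R$ if it lies in $Z$, is an ancestor of a variable in $Z$, or is the equation of such a variable.

**Definition 5 (Shielding).** Let $\bar C$ be the smallest superset of $C$ with the following property: if $f$ is shared, $v\in\{o_A(f),o_B(f)\}$ and $\mathrm{nb}(f)\setminus\{v\}\subseteq\bar C$, then $v\in\bar C$.

In the undirected bipartite graph of domain $R$, keep the nodes anterior to $Y\cup\bar C$ and then delete $\bar C$. Let $S_R$ be the union of the connected components that meet $Y$. We say that $C$ *shields* $Y$ if every equation in $S_A\cup S_B$ is shared.

This can be checked in polynomial time. We call the two causal orderings *compatible* if every shared equation has the same output in both domains, and one total order on $V$ puts parents before outputs in both. Ordinary perfect interventions on acyclic structural causal models are of this kind.

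**Theorem 6 (Completeness of shielding).** For a recursive pair, the following are equivalent:

1. $C$ shields $Y$.
2. $(Y\mid C)$ holds in every model with countable state spaces.
3. $(Y\mid C)$ holds in every model with finite state spaces.

If the orderings are compatible, these are also equivalent to validity in all models.

The proof is in Appendix A.

### 3.2 Bathtub Examples

**Example 7 (Bathtub: a missed invariance).** In Example 2, the equation $f_2$ is uniquely solvable for $X_O$ because $O$ is its output in $B$. It also holds in $A$. Hence $(O\mid P,K)$ holds in every model. $B$-separation in the merged graph does not detect this.

**Example 8 (Bathtub: continuous variables).** The set $\{O,P\}$ shields $K$, since $S_A=S_B=\{K,f_2\}$. So $(K\mid O,P)$ holds in every discrete model on this graph.

Now take standard Gaussian exogenous variables, with $X_K=(\theta_1,\theta_2)$. Write $a=X_O$ and $b=X_P$. Let $f_1$ be $a=X_I$, let $f_3$ be $b=X_D+X_g$, and let $f_2$ be
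$$b=(1+\theta_1^2)\,a+\theta_2. \tag{1}$$
In $A$ the variable $a$ is independent of $X_K$, and in $B$ the variable $b$ is. With $\varphi$ the standard Gaussian density,
$$\begin{aligned}
p_A(\theta_1\mid a,b)&\propto\varphi(\theta_1)\,\varphi\big(b-(1+\theta_1^2)a\big),\\
p_B(\theta_1\mid a,b)&\propto(1+\theta_1^2)\,\varphi(\theta_1)\,\varphi\big(b-(1+\theta_1^2)a\big).
\end{aligned}\tag{2}$$
These conditional distributions differ at every $(a,b)$.

## 4 Undecidability

### 4.1 Main Results

**Definition 9 (Analytic and elementary models).** A model is *analytic* if its state spaces are finite-dimensional Euclidean spaces, its exogenous variables have Lebesgue densities, and its solution functions in both domains are real-analytic. An analytic model is *elementary* if its exogenous variables are standard Gaussian and all its equations are linear, except for at most one of the form (1).

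An identity between vectors counts as one equation, with $\phi_f$ the squared norm of the difference.

**Theorem 10 (Undecidability).** Consider invariance statements in which domain $B$ arises from domain $A$ by hard interventions. No algorithm that halts on all inputs does both of the following:

1. accept every statement that holds in all models;
2. reject every statement that fails in an elementary model in which $\mathbb P_A(X_C)$ and $\mathbb P_B(X_C)$ are mutually absolutely continuous.

In particular, validity is undecidable in every class of models that contains the elementary ones.

Thus every computable criterion that is sound for BGCMs misses some valid invariance. By item 2, assuming that the two domains overlap fully does not restore decidability.

**Theorem 11 (No complete calculus).** The invariance statements that are valid in all analytic models do not form a recursively enumerable set.

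We prove both theorems by a reduction in two steps.

### 4.2 From Word Problems to Dependency Systems

For random variables with values in standard Borel spaces, write $y\preceq x$ if the sample space has a countable measurable partition such that, on each cell, $y$ is almost surely a Borel function of $x$. Call $y$ *trivial* if it almost surely takes values in a countable set. Equivalently, $y\preceq x$ for a constant $x$.

**Definition 12 (Dependency system).** A *dependency system* consists of:

- a finite set of *names*;
- finitely many *rules* $z\preceq Z$, where $z$ is a name and $Z$ is a possibly empty set of names;
- two disjoint sets of names $I_A,I_B$, the *bases*;
- a name $d$ and a name $h\in I_B$ such that $d\preceq h$ is a rule.

A *loose solution* assigns random variables to the names so that the rules hold and, for each base, the joint law of its members is absolutely continuous with respect to a product of probability measures.

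A *linear solution* consists of a finite-dimensional real vector space $\Lambda$ and linear surjections $\ell_z:\Lambda\to\mathbb R^{n_z}$. For each rule $z\preceq Z$, the map $\ell_z$ must factor through $(\ell_t)_{t\in Z}$. For each base $I$, the map $(\ell_z)_{z\in I}$ must be an isomorphism.

Loose solutions capture what survives on an overlap. Functional relations are inherited from both domains, whereas independence weakens to absolute continuity.

A *word instance* is a finite set $S$ of generators with two distinguished members $g$ and $0$, together with finitely many relations $L_r=L_r'$ between nonempty words. The relations must include $s0=0$ and $0s=0$ for all $s\in S$. The instance is *positive* if the relations imply $g=0$ in every semigroup. It is *negative* if some finite semigroup satisfies the relations with $g\ne0$.

**Theorem 13 (Gurevich and Lewis, 1984).** No decidable set contains all positive word instances and no negative one.

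**Proposition 14.** From a word instance one can compute a dependency system such that:

1. if the instance is positive, then $d$ is trivial in every loose solution;
2. if the instance is negative, then there is a linear solution with $\ell_d\neq0$.

The proof is in Appendix B.

### 4.3 From Dependency Systems to Hard Interventions

Take a dependency system and number its rules $1,\dots,m-1$. Introduce endogenous variables $z^0,\dots,z^m$ for each name $z$, and two more, $a$ and $b$. These variables form the set $C$. The exogenous variables are $\varepsilon_z$ for $z\in I_A\cup I_B$, together with $\varepsilon_b$ and $\theta$. Put $Y=\{\theta\}$. Table 1 gives two acyclic parent structures.

**Table 1.** Parents in the two domains.

| Variable | Column $A$ | Column $B$ |
|---|---|---|
| $z^0$ | $\varepsilon_z$ if $z\in I_A$; otherwise $(t^0)_{t\in I_A}$ | $z^m$ |
| $z^i$, $0<i<m$ | $z^{i-1}$ | $(t^0)_{t\in Z}$ if rule $i$ is $z\preceq Z$; otherwise $z^0$ |
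| $z^m$ | $z^{m-1}$ | $\varepsilon_z$ if $z\in I_B$, and also $a$ if $z=h$; otherwise $(t^m)_{t\in I_B}$ |
| $a$ | $d^0$ | $b,\theta$ |
| $b$ | $a,\theta$ | $\varepsilon_b$ |

The two entries that contain $\theta$ are represented by one equation $f_*$, with variables $\{a,b,\theta\}$. Every other entry gets its own equation, which contains the variable, the listed parents and a private endogenous *slack variable*. All these equations are shared.

In addition, domain $R$ has a one-variable equation for each slack variable of column $R$. The columns have equally many slack variables, so $B$ arises from $A$ by hard interventions.

In domain $R$, the slack variables of column $R$ are constants. Each slack variable of the other column occurs in just one equation and must be its output. The remaining equations have the acyclic structure of column $R$. Hence the pair is recursive, and in domain $R$ each variable of $C$ is a Borel function of its parents in column $R$.

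**Proposition 15.** The statement $(Y\mid C)$ just constructed has the following properties.

1. If $d$ is trivial in every loose solution, the statement holds in every model.
2. If there is a linear solution with $\ell_d\ne0$, it fails in an elementary model whose two laws of $X_C$ are mutually absolutely continuous.
3. If it fails in an analytic model, there is a linear solution with $\ell_d\neq0$.

The proof is in Appendix C.

*Proof of Theorem 10.* By Propositions 14 and 15, the algorithm would accept the statements computed from positive instances and reject those computed from negative ones. This contradicts Theorem 13. ∎

*Proof of Theorem 11.* By Proposition 15, a constructed statement fails in some analytic model exactly when its dependency system has a linear solution with $\ell_d\ne0$. For fixed dimensions, the existence of such a solution is a first-order sentence about the real field, and hence decidable (Tarski, 1951). Running through all dimensions enumerates the constructed statements that are not valid. If the valid statements could be enumerated too, validity in analytic models would be decidable for all constructed statements. This again contradicts Theorem 13. ∎

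## 5 Discussion and Related Work

With compatible orderings, Theorem 6 is close to the classical description of the mechanisms that are requisite for a query (Geiger et al., 1990; Shachter, 1998). Its additional content is the treatment of equations that change their output. The product of indicators in its proof is the device of Pearl and Dechter (1996). The factor in (2) is an instance of the Borel–Kolmogorov paradox, and a similar Jacobian underlies the failure of $d$-separation in nonlinear feedback models (Spirtes, 1995). Null sets in causal calculus are studied by Gill and Robins (2001) and Chen (2026). Ferradini et al. (2025) give a complete separation criterion for conditional independence within one finite cyclic model.

Several implication problems are known to be undecidable, including those for embedded multivalued dependencies (Herrmann, 1995) and for conditional independence (Kühne and Yashfe, 2022; Li, 2023). The closest result is that of Li (2024): it is undecidable whether two Bayesian network structures, imposed on the same discrete distribution, imply a given conditional independence. From that work we take the idea of using two acyclic structures to enforce many functional dependencies.

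Our problem has no such premise. The two distributions may differ, and a counterexample needs only a nonzero overlap. Accordingly, the discrete version is easy by Theorem 6. In the continuous version we have neither exact independence nor finite entropies, and Appendix B replaces both. Two familiar ideas enter there: freezing an independent variable at a generic value, as in the study of algebraic matroids (Ingleton and Main, 1975), and representing operators as compressions of projections, as in Naimark's dilation.

The reduction uses deterministic equations, variables of unrestricted dimension and several simultaneous hard interventions. We do not know whether invariance under a single hard intervention is decidable. Theorem 11 is proved for analytic models only, and we leave open whether it extends to the class of all models.

## 6 Conclusion

Allowing an equation to be solved in different directions makes BGCMs more expressive than causal Bayesian networks. We have shown that this comes at a price: no computable criterion captures exactly the invariances that follow from their graphs. For recursive pairs, shielding gives the complete answer when the variables are discrete or the orderings are compatible. A complete criterion for continuous systems with changing orderings will need further restrictions, for example a bound on dimensions or noise in every equation.

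# Supplementary Material

## A Proof of Theorem 6

A shared equation holds in both domains and is uniquely solvable for each of its outputs. So $X_{\bar C}$ is the same Borel function of $X_C$ in both domains, and $(Y\mid C)$ is equivalent to $(Y\mid\bar C)$. We assume $C=\bar C$ from now on. "Anterior" means anterior to $Y\cup C$.

Three facts follow from the definitions:

- All variables of an anterior equation are anterior.
- All variables of an equation in $S_R$ lie in $S_R\cup C$.
- An equation that is anterior in domain $R$ and contains a variable of $S_R$ belongs to $S_R$.

### A.1 Soundness

**Lemma 16.** If $C$ shields $Y$, then $S_A=S_B$.

*Proof.* Let $N$ be the set of equations in $S_A$ that are not anterior in $B$. They are shared, so we may put $Z=o_B(N)$.

A variable $z\in Z$ is not anterior in $B$. Hence $z\notin Y\cup C$, and so $z\in S_A$. Every equation of $S_A$ that contains $z$ belongs to $N$, since otherwise $z$ would be anterior in $B$. In particular this applies to the equation with output $z$ in $A$. Thus $Z\subseteq o_A(N)$, and equality follows by counting.

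Suppose that $Z$ is nonempty, and let $z$ be its last member in a topological order of $A$. Since $z$ is anterior in $A$ and lies outside $Y\cup C$, it is a parent in an equation $f$ that is anterior in $A$. Then $f\in S_A$, so $f\in N$, and $o_A(f)$ is a later member of $Z$. This is a contradiction.

All equations of $S_A$ are therefore anterior in $B$, which gives $S_A\subseteq S_B$. The reverse inclusion follows by symmetry. ∎

Assume that $C$ shields $Y$, and write $S=S_A=S_B$. Note that $Y\subseteq S\cup C$.

*Countable state spaces.* The probability mass function of the anterior variables in domain $R$ is
$$\prod_u\mathbb P(X_u=x_u)\ \prod_f\mathbf 1\{\phi_f(x_{\mathrm{nb}(f)})=0\},$$
where $u$ ranges over the anterior exogenous variables and $f$ over the anterior equations. The factors that contain a variable of $S$ are indexed by nodes of $S$, and they contain only variables of $S\cup C$. Hence $\mathbb P_R(x_{S\cap V}\mid x_C)$ is the normalized product of these factors whenever $\mathbb P_R(x_C)>0$. This expression does not depend on $R$, so Lemma 4 gives invariance.

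*Compatible orderings.* We build one acyclic structural causal model with an independent fair coin $R$. It has one copy of each variable in $S\cup C$. For each domain, it also has private copies of that domain's remaining anterior variables, generated by that domain's equations and exogenous distributions. A variable whose equation lies in $S$ is generated by that equation. Every other endogenous variable in $C$ is generated by its equation in the domain selected by $R$, applied to that domain's copies.

Compatibility makes this model well defined and acyclic. Given $R$, the variables in $S\cup C$ have law $\mathbb P_R$. In the moral graph, all neighbors of the variables in $S$ lie in $S\cup C$. The global Markov property (Lauritzen et al., 1990) shows that $X_Y$ is independent of $R$ given $X_C$.

### A.2 Completeness

Suppose that $C$ does not shield $Y$. By symmetry, assume that $S_A$ contains an equation that is not shared. We construct a finite model in which invariance fails.

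Let the exogenous variables be uniform on $\{0,1\}$. Let $\alpha^0$ be the all-zero assignment, and let $\alpha^1$ be the indicator of $V\setminus C$. We specify each equation by the table of its solutions, starting with these *original rows*, restricted to the variables of the equation:

- a shared equation gets $\alpha^0$ and $\alpha^1$;
- an equation only in $F_A$ gets $\alpha^0$;
- an equation only in $F_B$ gets $\alpha^1$.

Because $C=\bar C$, no two rows of a table differ only at a single output.

Now go through $F_A$ in topological order. For each parent configuration that has positive probability in $A$ and no row yet, add a row whose output is a *fresh* integer, at least $2$ and not used before. A new row differs from every other row both at the output and at a parent. So it remains true that no two rows differ only at a single output.

Let all state spaces be one finite set containing every integer used. If an equation has one output, complete its table to a function. If it has two, then for each value of its other variables the rows form a partial bijection between the outputs, which we complete to a permutation. This defines a model.

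We have $\mathbb P_A(X_V=\alpha^0)>0$ and $\mathbb P_B(X_V=\alpha^1)>0$. Thus $X_C=0$ has positive probability in both domains, and
$$\mathbb P_B(X_Y=\alpha^1_Y\mid X_C=0)>0.$$

Suppose that an outcome of positive probability in $A$ has $X_Y=\alpha_Y^1$ and $X_C=0$. A fresh value at a parent forces a fresh value at the output. Hence no anterior variable is fresh, and every anterior equation uses an original row.

Follow a path in $S_A$ from $Y\setminus C$ to the first equation that is not shared. The first variable has value $1$. Each shared equation on the path must then use the row $\alpha^1$, so the next variable also has value $1$. The last equation thus contains a variable with value $1$, although its only original row is $\alpha^0$. This contradiction shows that $\mathbb P_A(X_Y=\alpha^1_Y\mid X_C=0)=0$. ∎

## B Proof of Proposition 14

We first establish four rules for reasoning about loose solutions. We then define the dependency system, and show that every loose solution carries projection operators that obey the given semigroup relations. Finally, we build a linear solution from a finite semigroup.

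### B.1 Reasoning on an Overlap

Juxtaposition denotes tuples. Write $x\approx y$ if $x\preceq y$ and $y\preceq x$. Write $x\perp y$ if the law of $(x,y)$ is absolutely continuous with respect to a product of probability measures.

**Lemma 17.**

1. If $x\perp y$, $x'\preceq x$ and $y'\preceq y$, then $x'\perp y'$.
2. If $x\perp y$ and $xy\perp z$, then $x\perp yz$.
3. (*Cancellation.*) Let $t\perp c$, $b\preceq c$ and $yz\preceq tb$. If $z\preceq yc$, then $z\preceq yb$.
4. (*Freezing.*) Let $t\perp c$, $ryz\preceq t$ and $w\preceq rc$. If $wzc\approx yzc$, then there is $w'\preceq r$ with $w'z\approx yz$.

*Proof.* (1) Let $\lambda\otimes\nu$ dominate the law of $(x,y)$. On the $n$th cell of a common partition, write $x'=F_n(x)$ and $y'=G_n(y)$. The law of $(x',y')$ is dominated by the product of $\sum_n2^{-n}(F_n)_*\lambda$ and $\sum_n2^{-n}(G_n)_*\nu$.

(2) A law dominated by $\lambda\otimes\nu$ is also dominated by the product of its first marginal and $\nu$. So the law of $(x,y,z)$ is dominated by $\mathbb P(x,y)\otimes\nu$ for some $\nu$, and hence by a triple product.

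(3) and (4). The hypotheses persist after conditioning on an event of positive probability, and the conclusions can be patched over countably many disjoint events. By exhaustion, it suffices to obtain each conclusion on some event of positive probability. We may also assume that each $\preceq$ in the hypotheses is witnessed by a single Borel function. Write $b=\beta(c)$, taking $\beta$ constant in (4).

All variables are now Borel functions of $(t,c)$. The hypotheses are finitely many identities, valid on a Borel set $N$ of probability one. After shrinking $N$, the law of $(t,c)$ is equivalent to the restriction to $N$ of a product probability $\lambda\otimes\nu$.

We claim that there is a Borel function $\gamma$ such that, with positive probability,
$$(t,\gamma(b))\in N\quad\text{and}\quad\beta(\gamma(b))=b. \tag{3}$$
Disintegrate $\nu$ over $\beta$ into measures $\nu_b$. Choose a Borel function $\Gamma$ such that $\Gamma(b,\tau)$ has law $\nu_b$ when $\tau$ is uniform on $[0,1]$. Under $\lambda\otimes\nu\otimes\mathrm{Leb}$, we have $\beta(\Gamma(b,\tau))=b$ almost surely. The event that both $(t,c)$ and $(t,\Gamma(b,\tau))$ lie in $N$ has measure
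$$\iint\nu_b(N_t)^2\,\lambda(dt)\,(\beta_*\nu)(db)\ \ge\ (\lambda\otimes\nu)(N)^2>0,$$
where $N_t$ is the section of $N$ at $t$. By Fubini's theorem, some $\gamma=\Gamma(\cdot,\tau)$ satisfies (3) on a subset of $N$ of positive product measure. This subset has positive probability, which proves the claim.

For cancellation, write $z=H(y,c)$. On the event (3), replacing $c$ by $\gamma(b)$ preserves this identity. It leaves $y$ and $z$ unchanged, as they are functions of $(t,b)$. Hence $z=H(y,\gamma(b))$ there.

For freezing, $\gamma$ is a constant. Write $w=F(r,c)$, with identities $F(r,c)=G(y,z,c)$ and $y=H(F(r,c),z,c)$ on $N$. Put $w'=F(r,\gamma)$. Since $r,y,z$ are functions of $t$, we have $w'=G(y,z,\gamma)$ and $y=H(w',z,\gamma)$ on the event (3). ∎

When we use cancellation without specifying $b$, it is constant.

### B.2 The Dependency System

**Deleting one letter at a time.** Enlarge $S$ to an alphabet $\Sigma$ by adding letters $e$, $k$, and one letter $c_r$ for each relation. Consider the marked words
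$$\underline e\,e,\qquad \underline e\,s\,e,\qquad \underline s\,k,\qquad \underline{c_r}\,L\,e,\qquad c_r\,L\,\underline k, \tag{4}$$
for all $s\in S$, all $r$, and $L\in\{L_r,L_r'\}$. Let $\sim$ be the congruence on words generated by declaring each word in (4) equivalent to the word with its underlined letter deleted.

**Lemma 18.** If the instance is positive, then $ge\sim0e$.

*Proof.* For $L\in\{L_r,L'_r\}$ we have
$$Le\sim c_rLe\sim c_rLke\sim c_rke,$$
so $L_re\sim L_r'e$. By induction, the first two families in (4) give $We\sim eWe$ for every word $W$ over $S$. Hence, for words $W,W'$ over $S$,
$$W'L_rWe\sim W'L_reWe\sim W'L'_reWe\sim W'L_r'We.$$
In a positive instance, finitely many such replacements transform $g$ into $0$. ∎

**Names and bases.** Let $J_A=\{p,q\}$ and $J_B=\Sigma\cup\{*\}$ be disjoint index sets. Introduce names $x_j,u_j,v_j$ for $j\in J_A\cup J_B$, and put
$$I_A=\{x_j,u_j:j\in J_A\},\qquad I_B=\{x_j,v_j:j\in J_B\}.$$
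For a subset $T$ of $J_A$ or of $J_B$, write $\bar T$ for its complement in that index set, and $x_T$ for the corresponding tuple. Impose the following rules:

- $x_{J_A}\approx x_{J_B}$, $u_{J_A}\approx u_{J_B}$ and $v_{J_A}\approx v_{J_B}$. We call these variables $x$, $u$ and $v$.
- For each $j$, each of $x_j,u_j,v_j$ is $\preceq$ the pair formed by the other two.

The intended picture is $v=x+u$, written in two coordinate systems.

**Words.** Identify each letter $\sigma\in\Sigma$ with the subset $\{\sigma\}$ of $J_B$, so that $\bar\sigma=J_B\setminus\{\sigma\}$. Consider all words $W$ in the symbols $\sigma$ and $\bar\sigma$, up to the greatest length occurring in (4). Introduce a name $y_W$ for each, and a name $n_W$ for each nonempty one. Impose $y_\varnothing\approx x_p$. Whenever $WT$ is such a word with last symbol $T$, impose
$$\begin{aligned}
n_{WT}&\preceq x_T, &\qquad n_{WT}\,x_{\bar T}&\approx y_W\,x_{\bar T},\\
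y_{WT}&\preceq x_p, &\qquad y_{WT}\,x_q&\approx n_{WT}\,x_q.
\end{aligned}\tag{5}$$
Finally, impose
$$y_{0e}\preceq\varnothing,\qquad y_{W\bar\sigma W'}\preceq\varnothing\quad\text{for each marked word }W\underline\sigma W'\text{ in (4)}. \tag{6}$$
Set $d=n_{gee}$ and $h=x_e$. The rule $d\preceq h$ is part of (5).

### B.3 Positive Instances

Fix a loose solution. The two bases and Lemma 17(1) give
$$x\perp u,\qquad x\perp v,\qquad x_Tu_Tv_T\perp x_{\bar T}u_{\bar T}v_{\bar T} \tag{7}$$
for every subset $T$ of $J_A$ or of $J_B$.

Let $\mathcal L$ be the class of random variables $y\preceq x$ for which there is $w\preceq v$ with $wu\approx yu$. These will behave like linear functions of $x$. The class contains the trivial variables. It also contains $x_p$, with $w=v_p$.

**Lemma 19 (Projections).** For $y\in\mathcal L$ and $T$ as above, there is a random variable $y^T$, unique up to $\approx$, with
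$$y^T\preceq x_T,\qquad y^Tx_{\bar T}\approx y\,x_{\bar T}.$$
It belongs to $\mathcal L$. Moreover:

1. If $y,y_1,y_2\in\mathcal L$ and $y\preceq y_1y_2$, then $y^T\preceq y_1^Ty_2^T$.
2. $y\,y^{\bar T}\approx y^Ty^{\bar T}$.

*Proof.* Choose $w\preceq v$ with $wu\approx yu$. By (7) and Lemma 17(2), we have $v_{\bar T}\perp x\,u_T$. Apply freezing with
$$t=x\,u_T,\qquad c=v_{\bar T},\qquad r=v_T,\qquad z=x_{\bar T}u_T.$$
Its last hypothesis holds because $u\preceq zc$. We obtain $w'\preceq v_T$ with
$$w'x_{\bar T}u_T\approx y\,x_{\bar T}u_T. \tag{8}$$
Apply freezing again, now to $w'$, with $t=x$, $c=u_T$, $r=x_T$ and $z=x_{\bar T}$. This gives $y^T\preceq x_T$ with $y^Tx_{\bar T}\approx y\,x_{\bar T}$.

Combining this with (8) gives $y^Tu_Tx_{\bar T}\approx w'u_Tx_{\bar T}$. Cancellation with $t=x_Tu_T$ and $c=x_{\bar T}$ yields $y^Tu_T\approx w'u_T$. Hence $y^T\in\mathcal L$.

Uniqueness follows from cancellation with $t=x_T$ and $c=x_{\bar T}$. So does item 1, since $y^T\preceq y_1^Ty_2^Tx_{\bar T}$.

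For item 2, use cancellation with the same $t$ and $c$, and with $b=y^{\bar T}$. This is allowed because $y\preceq x_Ty^{\bar T}$ and $y^T\preceq x_T$. It turns $y\preceq y^Tx_{\bar T}$ into $y\preceq y^Ty^{\bar T}$, and $y^T\preceq y\,x_{\bar T}$ into $y^T\preceq y\,y^{\bar T}$. ∎

Let $\mathcal L_p=\{y\in\mathcal L:y\preceq x_p\}$. For a symbol $T$, define
$$y\cdot T=(y^T)^{\{p\}}.$$
This extends to a right action of words on $\mathcal L_p$ modulo $\approx$. The action sends trivial variables to trivial variables. By Lemma 19(1), it preserves relations of the form $y\preceq y_1y_2$. By (5) and uniqueness,
$$y_W\approx x_p\cdot W,\qquad n_{WT}\approx(y_W)^T.$$

For $y\in\mathcal L_p$ we have $y^{\{p\}}\approx y$. Projecting Lemma 19(2) onto $\{p\}$ therefore gives
$$(y,\ y\cdot\bar\sigma)\approx(y\cdot\sigma,\ y\cdot\bar\sigma).$$
Let $W\underline\sigma W'$ be a marked word in (4). Replacing $y$ by $y\cdot W$ and acting with $W'$, we get
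$$(y\cdot WW',\ y\cdot W\bar\sigma W')\approx(y\cdot W\sigma W',\ y\cdot W\bar\sigma W').$$
The second entry is $\preceq y_{W\bar\sigma W'}$, which is trivial by (6). Hence
$$y\cdot W\sigma W'\approx y\cdot WW'\qquad\text{for all }y\in\mathcal L_p.$$

It follows that $\sim$-equivalent words act identically, whatever their length. For a positive instance, Lemma 18 gives $y_{ge}\approx y_{0e}$, which is trivial by (6). Thus $d\approx(y_{ge})^{\{e\}}$ is trivial. This proves Proposition 14(1).

### B.4 Negative Instances

Take a finite semigroup generated by $S$ that satisfies the relations with $g\ne0$, and adjoin an identity. Let $H$ be the real vector space with this monoid as a basis, modulo the line spanned by the element $0$. Generators act on $H$ by right multiplication. The generator $0$ acts as the zero map, and $g$ does not.

Let each letter $\sigma\in\Sigma$ act on the right of $H^2$ by a linear map $M_\sigma$, as follows:
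$$\begin{aligned}
(\eta,\eta')M_s&=(\eta s,\eta'), &\qquad (\eta,\eta')M_e&=(\eta,0),\\
(\eta,\eta')M_k&=(\eta',\eta'), &\qquad (\eta,\eta')M_{c_r}&=(\eta,\eta L_r).
\end{aligned}$$
Put $M_{\bar\sigma}=1-M_\sigma$, and extend multiplicatively to words. Deleting an underlined letter in (4) does not change the linear map. For the last family this uses $\eta L_r=\eta L_r'$. Hence $M_{W\bar\sigma W'}=0$ for every marked word. Also $M_{0e}=0$ and $M_{ge}\ne0$.

Put $M_*=1-\sum_{\sigma\in\Sigma}M_\sigma$ and $E=(H^2)^{J_B}$. For $j\in J_B$, let $E_j$ be the $j$th summand. Let $E_p$ be the diagonal, and let $E_q$ be the kernel of
$$(\zeta_j)_{j\in J_B}\mapsto\sum_j\zeta_jM_j.$$
Since $\sum_jM_j=1$, we have $E=E_p\oplus E_q$. Identify $E_p$ with $H^2$. For a symbol $T$, start in $E_p$, project onto $\bigoplus_{j\in T}E_j$ along the other summands, and then project back onto $E_p$ along $E_q$. The resulting map is $\sum_{j\in T}M_j=M_T$.

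Let $\Lambda=E^*\times E^*$, with elements $(\chi,\psi)$. Assign linear maps to the names as follows:

- $x_j,u_j,v_j$ are the restrictions of $\chi$, $\psi$ and $\chi+\psi$ to $E_j$;
- $y_W$ is the restriction of $\chi$ to the subspace $H^2M_W\subseteq E_p$;
- $n_{WT}$ is the restriction of $\chi$ to the projection of that subspace onto $\bigoplus_{j\in T}E_j$.

Both bases give isomorphisms, and the rules on $x_j,u_j,v_j$ hold by linearity. The restriction of $\chi$ to a subspace is determined by its restrictions to any subspaces whose sum contains it. Together with the preceding paragraph, this gives (5). The vanishing products give (6). Finally, the diagonal projects injectively onto $E_e$, so $M_{ge}\neq0$ implies $\ell_d\ne0$. This proves Proposition 14(2). ∎

## C Proof of Proposition 15

### C.1 Invariance When the Overlap Is Discrete

**Lemma 20.** Consider any model for the pair of Section 4.3. If $X_a$ lies in a countable set $\mu$-almost everywhere, then $(Y\mid C)$ holds.

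*Proof.* Let $\Psi(\alpha,X_\theta)$ be the solution of $f_*$ for $X_b$ when $X_a=\alpha$. For fixed $\alpha$, its law has a countable set $N_\alpha$ of atoms.

In domain $B$, the variables $X_b$ and $X_\theta$ are independent, and $X_a=\alpha$ implies $X_b=\Psi(\alpha,X_\theta)$. Therefore
$$\mathbb P_B(X_a=\alpha,\ X_b\notin N_\alpha)=0.$$
So $\mu$ is concentrated on countably many sets $\{X_a=\alpha,X_b=\beta\}$ for which the event $\mathcal E=\{\Psi(\alpha,X_\theta)=\beta\}$ has positive probability.

Fix such a set. In $A$ it is the event $\{X_a=\alpha\}\cap\mathcal E$, and $X_a$ and all the $X_{z^i}$ are functions of the exogenous variables other than $X_\theta$.

In $B$ it is the event $\{X_b=\beta\}\cap\mathcal E$, by unique solvability of $f_*$ for $X_a$. Here $X_b$ is a function of the exogenous variables other than $X_\theta$. On this event so are the $X_{z^i}$, because they depend on $X_\theta$ only through $X_a=\alpha$.

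In both domains, the conditional law of $X_\theta$ given $X_C$ on this set is thus $\mathbb P(X_\theta\in\cdot\mid\mathcal E)$. Lemma 4 completes the proof. ∎

*Proof of Proposition 15(1).* Fix a model. If $\mu=0$, Lemma 4 applies. Otherwise normalize $\mu$, and regard the coordinates of $X_C$ as random variables under it.

Every functional relation among these variables in either column of Table 1 holds $\mu$-almost surely. In particular,
$$z^m\preceq z^{m-1}\preceq\dots\preceq z^0\preceq z^m,$$
with each step witnessed by one Borel function. So all copies of a name determine one another. Column $B$ then shows that the variables $z^0$ satisfy every rule.

Under $\mathbb P_A$, the variables $(z^0)_{z\in I_A}$ are independent. Under $\mathbb P_B$, so are $(z^m)_{z\in I_B}$ and hence $(z^0)_{z\in I_B}$. Since $\mu$ is absolutely continuous with respect to both laws of $X_C$, the variables $z^0$ form a loose solution.

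By hypothesis $d^0$ is trivial. By column $A$, so is $a$, and Lemma 20 applies. ∎

### C.2 A Counterexample from a Linear Solution

*Proof of Proposition 15(2).* Choose a nonzero linear functional $\ell_a$ on $\Lambda$ that factors through $\ell_d$, and hence through $\ell_h$. Choose coordinates so that $\ell_a$ is the first coordinate of $\ell_h$.

Give $z^i$ the state space $\mathbb R^{n_z}$, give $a$ and $b$ the state space $\mathbb R$, and give $\theta$ the state space $\mathbb R^2$. Let all exogenous variables be standard Gaussian, and let $f_*$ be (1). Every other entry of Table 1 becomes an equation
$$\text{variable}=\text{linear function of its parents}+\text{slack}.$$
The one-variable equations set their slack variables to zero.

For entries with an exogenous parent, take $z^0=\varepsilon_z$, $z^m=\varepsilon_z$ and $b=\varepsilon_b$, except that $h^m=(a,\varepsilon_h)$ with $\varepsilon_h\in\mathbb R^{n_h-1}$. For the other entries, take a linear relation that holds among the corresponding maps $\ell$. Each equation is uniquely solvable for both of its outputs, so this is an elementary model.

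In each domain, the values of the base determine a random element $\lambda\in\Lambda$ with $X_{z^i}=\ell_z(\lambda)$ and $X_a=\ell_a(\lambda)$. In both domains, $(\lambda,X_b)$ has a strictly positive density on $\Lambda\times\mathbb R$. The two laws of $X_C$ are therefore mutually absolutely continuous.

Given $(X_a,X_b)$, the remaining variables in $C$ are independent of $X_\theta$ in both domains. So the conditional densities of $\theta_1$ given $X_C$ are those in (2). They differ at every value of $X_C$, and invariance fails by Lemma 4. ∎

### C.3 A Linear Solution from an Analytic Counterexample

*Proof of Proposition 15(3).* Suppose that invariance fails in an analytic model. By Lemma 20, $\mu\ne0$ and $X_a$ is not constant in domain $A$.

Let $\Phi_R$ be the analytic map from the exogenous variables to $X_C$ in domain $R$, and let $r_R$ be the maximal rank of its differential. Outside a closed Lebesgue-null set, this rank is attained and, for $R=A$, the differential of $X_a$ is nonzero.

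By the constant rank theorem, the complement of this null set is covered by countably many open sets, each of which $\Phi_R$ maps submersively onto an embedded $r_R$-dimensional manifold. The law $\mathbb P_R(X_C)$ is concentrated on these manifolds. It is absolutely continuous with respect to the Hausdorff measure $\mathcal H^{r_R}$.

Since $\mu\neq0$, one of the manifolds for $A$ and one for $B$ intersect in a set of positive $\mu$-measure. This set has positive $\mathcal H^{r_A}$-measure and positive $\mathcal H^{r_B}$-measure, so $r_A=r_B$. Near a point where the tangent spaces differ, the intersection lies in a manifold of smaller dimension. The tangent spaces must therefore agree at some point. Hence there are exogenous values $\omega_A,\omega_B$ with
$$\operatorname{im}D\Phi_A(\omega_A)=\operatorname{im}D\Phi_B(\omega_B)=:\Lambda',$$
and the coordinate $a$ does not vanish identically on $\Lambda'$.

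Let $\ell_z$ be the coordinate $z^0$ on $\Lambda'$, regarded as a map onto its image. By the chain rule, the linearizations of the functional relations in both columns hold on $\Lambda'$. Thus all copies of a name have the same kernel, the rules hold, and each base determines all the maps $\ell_z$. Moreover $\ell_d\ne0$, because the coordinate $a$ factors through it.

In domain $R$, the members of $I_R$ depend on disjoint sets of exogenous variables. So $(\ell_z)_{z\in I_R}$ maps onto the product of the individual images. On $\Lambda=\Lambda'/\bigcap_z\ker\ell_z$, both base maps are therefore isomorphisms. This is the required linear solution. ∎
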